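# Sharp Evaluation Thresholds for Efficient Inference in Smooth, Bi-Lipschitz Multivariate Quantile Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution on $\mathbb R^d$ can be specified as $Y=T_\theta(Z)$, where $Z$ is standard normal and $T_\theta$ is the gradient of a convex function. This is the multivariate form of the construction behind Tukey's $g$-and-$h$ family. We determine how many evaluations of $T$ are needed to attain the Cramér–Rao bound from $n$ observations. The result is minimax over regular, identifiable families of bi-Lipschitz maps with integer Sobolev smoothness $s>2d$, and only evaluations of $T$ are counted. Efficiency is possible if and only if their number grows faster than $\log n$ for $d=2$, than $n^{1/(2s+1)}$ for $d=3,4,5$, and than $n^{(d-4)/(2s+d-2)}$ for $d\ge6$. The lower bounds hold for all adaptive randomized procedures. The upper bounds are attained by an approximated likelihood, whose ratio tests have the classical limits, including on the boundary of the parameter space.

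**Some key words:** Approximated likelihood; Asymptotic efficiency; Optimal transport; Query complexity; Radon transform; Vector quantile.

**Short title:** Efficient inference for multivariate quantile models

## 1 Introduction

Flexible distributions are often built by transforming a normal variable. In Tukey's $g$-and-$h$ family the transformation is increasing and easy to evaluate, but it has no explicit inverse, so the likelihood is intractable. Xu & Genton (2015) evaluate it at $K_n$ knots, interpolate, and maximize the resulting approximated likelihood. They obtain efficiency and likelihood ratio tests under conditions that require $K_n/\sqrt n\to\infty$. They also point out that the accuracy of the competing quantile matching methods depends on an unresolved choice of quantiles.

Both issues lead to one question: at how many points must a quantile function be evaluated so that no information is lost? On the line, few are needed. In regular families, generalized least squares on $K$ sample quantiles (Ogawa, 1951) approaches full efficiency as $K\to\infty$, however slowly. This paper answers the question in every higher dimension.

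The multivariate counterpart of an increasing function is the gradient of a convex function. Every law on $\mathbb R^d$ is the image of the standard normal law under an essentially unique map of this kind (McCann, 1995), called its vector quantile function (Chernozhukov et al., 2017). We therefore study
$$Y=T_\theta(Z),\qquad T_\theta=\nabla\varphi_\theta,\qquad Z\sim N_d(0,I_d),\tag{1}$$
with $\varphi_\theta$ convex and $T$ accessible only through evaluations. For regular, identifiable families of bi-Lipschitz maps with $s>2d$ locally square integrable derivatives, we prove that the worst-case threshold for efficiency is
$$K_n^*=\begin{cases}\log n,& d=2,\\ n^{1/(2s+1)},& d=3,4,5,\\ n^{(d-4)/(2s+d-2)},& d\ge6.\end{cases}\tag{2}$$
The upper and lower bounds match without logarithmic gaps. The count includes the search over $\theta$.

The closest earlier results are upper bounds for general simulators. Nickl & Pötscher (2010) prove efficiency of indirect inference when the number of simulations grows faster than $n$. Niu et al. (2023) and Bharti et al. (2023) reduce simulation error through quasi-Monte Carlo points and optimal weights. Such methods compute model expectations. The optimal randomized error for an integral of smoothness $s$ is $K^{-s/d-1/2}$ (Bakhvalov, 1959), which reaches $n^{-1/2}$ at $K=n^{d/(2s+d)}$. The thresholds (2) are smaller by a power of $n$. Bernard et al. (2021) give matching bounds for a related numerical problem, the deterministic computation of a failure probability.

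The saving comes from using the data to reconstruct $T$ between the knots. For this we rely on the semi-dual estimator of Hütter & Rigollet (2021) and on the linearized Monge–Ampère equation, which Manole et al. (2023) used to derive pointwise limit laws for estimated transport maps.

Section 2 constructs the estimator, Section 3 states the theorems and Section 4 discusses their scope. The conditions and all proofs are in the Appendix.

## 2 Parameter Estimation

### 2.1 The model and the cost of a procedure

Fix integers $d\ge2$ and $s>2d$, a constant $L$, and a compact box $\Theta\subset\mathbb R^p$ with nonempty interior. Let $\mathcal M$ be the class of families (1) that satisfy Conditions 1–3 in the Appendix. These require $L^{-1}I_d\le DT_\theta\le LI_d$, a Sobolev bound of order $s$, smoothness in $\theta$, and identifiability.

A *call* submits a pair $(\theta,z)$ and receives $T_\theta(z)$. A procedure with budget $K$ knows $\Theta,d,s,L$ and sees a random sample $Y_i=T_{\theta_0}(Z_i)$, $i=1,\dots,n$. It makes at most $K$ calls and returns $\hat\theta\in\Theta$. Each call may depend on the data, on earlier answers and on auxiliary randomness.

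With $I(\theta)$ denoting the Fisher information of the family, define
$$\mathcal R_n(K)=\inf_{\text{budget }K}\ \sup_{T\in\mathcal M}\ \sup_{\theta_0\in\Theta}\ \frac np\,E\{(\hat\theta-\theta_0)^TI(\theta_0)(\hat\theta-\theta_0)\}.$$
The value 1 corresponds to the Cramér–Rao bound.

### 2.2 A second representation of the estimating equations

Let $\gamma$ be the standard normal density, and let $\hat T=\nabla\hat\varphi$ be a preliminary nonparametric estimate of $T_{\theta_0}$. Put
$$A=(D\hat T)^{-1},\qquad \mathcal Lf=-\operatorname{div}(\gamma A\nabla f).$$
If $\mathcal Lf=\nu$ and $\int f\gamma=0$, a Taylor expansion gives
$$Ef(\hat T^{-1}Y)\approx\int\gamma\,\nabla f\cdot A\nabla(\varphi_{\theta_0}-\hat\varphi)=\int(\varphi_{\theta_0}-\hat\varphi)\,\nu .$$
Lemma A.2 makes this precise. It also bounds the variance of $f(\hat T^{-1}Y)$ in terms of the Sobolev norm $\|\nu\|_{H^{-2}}$.

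This norm is weak enough for $\nu$ to be concentrated on a set of dimension just above $d-4$. Moreover, differences of $\varphi_\theta$ are line integrals of $T_\theta$. Hence $\int\varphi_\theta\nu$ can be computed by calls along a network of segments that connects this thin set.

### 2.3 Maximum approximated likelihood estimator

Let $g_1,g_2,\dots$ be an orthonormal basis of the mean zero subspace of $L^2(\gamma)$, with each $g_j$ smooth and constant outside a compact set. Since $s>2d$, we can fix
$$\frac3{10}<b<\frac{2s-d}{4s+2d},\qquad e_n=n^{-b}.$$
The procedure depends on two integers $m,k$ and a dyadic mesh $\delta\le1$.

1. From the first $n_0=\lceil n/\log n\rceil$ observations and $O(\log\log n)$ calls, compute the pilots $\hat\varphi$ and $\tilde\theta$ of Lemma A.1.
2. For $j\le m$, replace $\nu_j^0=\mathcal Lg_j$ by the function $\nu_j$ of Section 2.4. Solve $\mathcal Lf_j=\nu_j$ with $\int f_j\gamma=0$, and set
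$$\hat\Lambda_j=\int\hat\varphi\,\nu_j+\frac1{n-n_0}\sum_{i>n_0}f_j(\hat T^{-1}Y_i).$$
3. Approximate $\Lambda_j(\theta)=\int\varphi_\theta\nu_j$ at $\tilde\theta$ and at $p$ points of $\Theta$ obtained by moving each coordinate of $\tilde\theta$ in turn by $\pm e_n$. Use at most $k$ calls per value. Let $\tilde\Lambda$ be the affine interpolant of these values.

The approximated log-likelihood is
$$\tilde L_n(\theta)=-\tfrac n2\,|\hat\Lambda-\tilde\Lambda(\theta)|^2 .$$
The estimator $\hat\theta_n$ maximizes it over $\{\theta\in\Theta:|\theta-\tilde\theta|\le2C_0e_n\}$, with $C_0$ from Lemma A.1. The total number of calls is at most $m(p+1)k+O(\log\log n)$.

### 2.4 Placement of the knots

We drop the index $j$. In both constructions below, the grid is translated by a uniform random vector, and only its cubes near the support of $\nabla g$ are used.

**The plane.** Write $\nu^0=-\operatorname{div}W$, where $W=\gamma A\nabla g$. Use at most $k$ grid squares $Q$, with side of order $k^{-1/2}$ and centres $z_Q$. Let $\beta$ be a smooth, even, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,s-1$. Put $\eta=n^{-1/10}/\log n$, $\beta_\eta=\eta^{-2}\beta(\cdot/\eta)$ and
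$$W_Q=\int_QW,\qquad W'=\sum_QW_Q\,\beta_\eta(\cdot-z_Q),\qquad \nu=-\operatorname{div}W'.$$
We approximate $\int\varphi_\theta\nu$ by $\sum_QW_Q\cdot T_\theta(z_Q)$, a linear combination of vector quantiles.

**Dimension $d\ge3$.** Use a grid of mesh $\delta$. Subdivide each grid cube dyadically $J$ times, retaining $N_i$ cubes at level $i$. Every retained cube keeps $N_{i+1}/N_i$ of its children, according to a fixed rule. Take
$$\begin{aligned}
N_i&=2^{\lfloor(1+1/(2s))i\rfloor},& k_i&=N_J2^{-i/(4s+2)},&& d\le5,\\
N_i&=2^{(d-4)i+\lfloor\min(i,J-i)/2\rfloor},& k_i&=N_J2^{-(J-i)/(4s+2)},&& d\ge6.
\end{aligned}\tag{3}$$
Define $\nu$ by spreading the mass $\int_Q\nu^0$ of each grid cube $Q$ uniformly over its retained cubes of level $J$, called leaves.

Join the centre of every retained cube to the centre of its parent. At level 0, join the centres of all grid cubes to the centre of one of them. This is a branched transport network in the sense of Xia (2003). Since $\int\nu=0$, the integral $\int\varphi_\theta\nu$ telescopes into a weighted sum of two kinds of terms.

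* The increment of $\varphi_\theta$ along an edge of level $i$ is a line integral of $T_\theta$. Cut the edge into $\lceil k_i/N_i\rceil$ equal pieces. On each piece, integrate an interpolant of degree $s-1$ exactly, and estimate the integral of the residual from one uniform point.
* For a leaf with centre $c$, the average of $\varphi_\theta-\varphi_\theta(c)$ is the mean of $T_\theta\{c+t(x-c)\}\cdot(x-c)$, with $x$ uniform on the leaf and $t$ uniform on $[0,1]$. Integrate a tensor interpolant of $T_\theta$ of degree $s-1$ exactly, and sample the residual once.

All samples are independent. The cost is $O(N_J)$ calls per grid cube. We take the largest $J$ for which the total is at most $k$.

## 3 Statistical Inference

### 3.1 The efficiency threshold

**Theorem 1** (Sharp Threshold). *Let $d\ge2$ and $s>2d$ be integers, and let $L\ge L_0(\Theta,d,s)$. For the class $\mathcal M$ given by Conditions 1–3 and any budgets $K_n$, we have $\liminf\mathcal R_n(K_n)\ge1$. With $K_n^*$ as in (2):*

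*(a) $\mathcal R_n(K_n)\to1$ if and only if $K_n/K_n^*\to\infty$;*

*(b) $\limsup\mathcal R_n(K_n)<\infty$ if and only if $\liminf K_n/K_n^*>0$;*

*(c) if $d=2$ and $K_n\ge C\log\log n$ for a sufficiently large constant $C$, then $\mathcal R_n(K_n)\asymp1+(\log n)/K_n$.*

A budget proportional to $K_n^*$ thus gives the parametric rate, but it loses a fixed fraction of the information, however large the constant of proportionality.

The three regimes have different causes. In the plane, one vector quantile can be estimated with variance of order $(\log n)/n$, and averaging over many more than $\log n$ of them removes the logarithm. In dimensions three to five, the dominant cost is that of a few long line integrals. From dimension six onward, it is the cost of visiting a set of dimension $d-4$ at the resolution $n^{-1/(2s+d-2)}$ that the data can detect.

### 3.2 Approximated likelihood ratio tests

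Let $\Theta_0$ be obtained from $\Theta$ by fixing some coordinates, and put $D_n=2(\sup_\Theta\tilde L_n-\sup_{\Theta_0}\tilde L_n)$. Write $\ell_\theta(z)$ for the score at the observation $T_\theta(z)$.

**Theorem 2** (Limit Distributions). *In the setting of Theorem 1, suppose $K_n/K_n^*\to\infty$. Then $m,\delta,k$ can be chosen, depending on $n$ and within budget $K_n$, so that $\hat\theta_n$ attains the limit in Theorem 1(a) and*
$$\tilde L_n(\theta_0+t/\sqrt n)-\tilde L_n(\theta_0)=t^T\tilde U_n-\tfrac12t^T\tilde I_nt .$$
*Here $\tilde U_n-n^{-1/2}\sum_i\ell_{\theta_0}(Z_i)\to0$ and $\tilde I_n-I(\theta_0)\to0$ in probability, uniformly over $\mathcal M\times\Theta$.*

*Fix $T\in\mathcal M$ and $\theta_0\in\Theta_0$. Let $\mathcal C$ and $\mathcal C_0$ be the tangent cones of $\Theta$ and $\Theta_0$ at $\theta_0$. Let $\Xi\sim N_p\{0,I(\theta_0)^{-1}\}$ and $q(t)=(\Xi-t)^TI(\theta_0)(\Xi-t)$. Then, in distribution,*
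$$\sqrt n(\hat\theta_n-\theta_0)\to\arg\min_{\mathcal C}q,\qquad D_n\to\min_{\mathcal C_0}q-\min_{\mathcal C}q .$$

These are the limits that Self & Liang (1987) obtained for the exact likelihood. For example, testing that one coordinate equals an endpoint of its range, with the others interior, gives $0.5\chi_0^2+0.5\chi_1^2$. This is the limit that Xu & Genton (2015) use for testing $h=0$.

## 4 Conclusion

For smooth, bi-Lipschitz vector quantile models, we have found the exact order of the number of evaluations that efficient inference requires. It is logarithmic in the plane, and it is the same in dimensions three, four and five.

The result has three limitations. First, the lower bounds concern procedures that know the model only through calls, and a particular explicit family may be cheaper. Second, other computation is not counted, and our procedure involves a nonparametric fit and elliptic equations. Third, the bi-Lipschitz condition excludes the lognormal and Pareto-like tails of Tukey's own transformation. It does allow skewed families such as
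$$T_\theta(z)=\mu+\Omega z+\sum_j\alpha_ja_j\log(1+e^{a_j\cdot z}),$$
with $\Omega$ positive definite, $\alpha_j\ge0$ and fixed vectors $a_j$, when Condition 3 holds. Heavy tails and smoothness $s\le2d$ are not treated here.

## Appendix: Technical Proofs

We normalize $\varphi_\theta(0)=0$. The class $\mathcal M$ is defined by the following conditions.

*Condition 1*: For every $\theta$, $T_\theta\in C^s$, $|T_\theta(0)|\le L$, $L^{-1}I_d\le DT_\theta\le LI_d$, and $\|DT_\theta\|_{H^{s-1}(B)}\le L$ for every ball $B$ of radius one.

*Condition 2*: The map $(\theta,z)\mapsto T_\theta(z)$ is $C^3$, and its partial derivatives up to order three are bounded by $L(1+|z|)$.

*Condition 3*: $\sup_{|z|\le L}|T_\theta(z)-T_{\theta'}(z)|\ge|\theta-\theta'|/L$ for all $\theta,\theta'\in\Theta$.

Constants in $\lesssim$ may depend on $\Theta,d,s,L,b$ and, in the upper bounds, on $m$. Statements hold for large $n$, uniformly over $\mathcal M\times\Theta$. We write $B_R$ for the centred ball of radius $R$. By Sobolev embedding, Condition 1 bounds $D^2T_\theta$ and $D^3T_\theta$ uniformly.

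Put $V_i=(DT_\theta)^{-1}\partial_{\theta_i}T_\theta$. The $i$th component of the score is $\ell_{\theta,i}=z\cdot V_i-\operatorname{div}V_i$, so
$$\int g\,\ell_{\theta,i}\,\gamma=\int\nabla g\cdot V_i\,\gamma .\tag{A.1}$$
The scores and their gradients are $O\{(1+|z|)^2\}$. Hence the scores form a relatively compact subset of $L^2(\gamma)$.

For a unit vector $a$, take $g=a\cdot\partial_\theta\varphi_\theta$ in (A.1). The Cauchy–Schwarz and Gaussian Poincaré inequalities give
$$a^TI(\theta)a\ge L^{-2}\Big\|\sum_ia_i\partial_{\theta_i}T_\theta\Big\|^2_{L^2(\gamma)}\gtrsim1,$$
where the last step uses Conditions 2–3. So the eigenvalues of $I(\theta)$ are bounded above and away from zero.

In Lemmas A.1 and A.2 we write $T=T_{\theta_0}$ and $\varphi=\varphi_{\theta_0}$.

**Lemma A.1.** *From the first $n_0$ observations and $O(\log\log n)$ calls, one can compute $\tilde\theta\in\Theta$ and a map $\hat T=\nabla\hat\varphi$ satisfying Condition 1, with the following property. On an event $\mathcal E$ of probability $1-O(n^{-2})$, for each fixed $R$,*
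$$\int(1+|z|)^2|\hat T-T|^2\gamma\le e_n^2,\qquad \sup_{B_R}|\hat T-T|\le e_n,\qquad \sup_{B_R}|D\hat T-DT|=o(1),$$
*and $|\tilde\theta-\theta_0|\le C_0e_n$.*

*Proof.* Consider the potentials $\psi$ with $\psi(0)=0$ whose gradients satisfy Condition 1. Let $\|\cdot\|$ be the $L^2(\gamma)$ norm and $\epsilon=n^{-s/(2s+d)}$. Apply the entropy bound for Sobolev balls (Birman & Solomjak, 1967) on a ball of radius $C\sqrt{\log n}$. It gives an $\epsilon$-net for the gradients whose log-cardinality is at most $H=\epsilon^{-d/s}(\log n)^C$.

Let $\hat\varphi$ minimize $\int\psi\gamma+n_0^{-1}\sum_{i\le n_0}\psi^*(Y_i)$ over this net, where $\psi^*$ is the convex conjugate. The expected criterion at $\psi$ exceeds its value at $\varphi$ by
$$E\{\psi(Z)+\psi^*(TZ)-Z\cdot TZ\}\asymp\|\nabla\psi-T\|^2,$$
because $L^{-1}I_d\le D^2\psi^*\le LI_d$.

The function $(\psi^*-\varphi^*)\circ T$ is $O(1+|z|^2)$, and its gradient is bounded by $L^2|\nabla\psi-T|$. By the Poincaré inequality, its variance is $\lesssim\|\nabla\psi-T\|^2$. Truncate at $|Z|^2=C\log n$ and apply Bernstein's inequality. With probability $1-O(n^{-2})$, its centred sample mean is
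$$O\{\|\nabla\psi-T\|(H/n_0)^{1/2}+H(\log n)/n_0\}$$
for every $\psi$ in the net. Therefore $\|\hat T-T\|\le n^{-s/(2s+d)+o(1)}$.

Splitting the integral at $|z|^2=C\log n$ gives the first claim. The next two follow from the interpolation inequality on $B_R$,
$$\|D^ih\|_\infty\lesssim\|h\|_2^{1-(2i+d)/(2s)}\|h\|_{H^s}^{(2i+d)/(2s)},\qquad i=0,1.$$

By Conditions 2–3, a fixed finite grid $(z_i)$ in $B_L$ makes $F(\theta)=(T_\theta(z_i))_i$ satisfy $|F(\theta)-F(\theta')|\gtrsim|\theta-\theta'|$. The vector $\hat F=(\hat T(z_i))_i$ is within $O(e_n)$ of $F(\theta_0)$. A search over a fixed grid in $\Theta$ therefore locates $\theta_0$ to within any prescribed small constant.

Suppose that $\theta_0$ is within $\rho$ of the current point. Interpolate $F$ affinely from this point and $p$ coordinate steps of length $\rho$, using $O(1)$ calls. The error is $O(\rho^2)$ on the part of $\Theta$ within distance $\rho$. Minimizing the distance between the interpolant and $\hat F$ on that set gives a point within $C(\rho^2+e_n)$ of $\theta_0$. After $O(\log\log n)$ rounds the distance is $O(e_n)$. ∎

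**Lemma A.2.** *Fix $R$ and $1<r\le2$. Let $\nu$ be bounded and supported in $B_R$, with $\int\nu=0$. Then $\mathcal Lf=\nu$ has a unique solution $f\in H^1(\gamma)$ with $\int f\gamma=0$. On $\mathcal E$, with expectations taken over a new observation $Y$,*
$$Ef(\hat T^{-1}Y)^2\lesssim\|\nu\|^2_{H^{-2}},\tag{A.2}$$
$$\Big|Ef(\hat T^{-1}Y)-\int(\varphi-\hat\varphi)\nu\Big|\lesssim e_n^2\big(\|\nu\|_{L^r}+\|\nu\|_{H^{-2}}\big).\tag{A.3}$$

*Proof.* Existence and uniqueness follow from the Lax–Milgram theorem and the Poincaré inequality. The matrix $A$ is uniformly elliptic and has two bounded derivatives. We can thus use the interior Schauder, $H^2$, local boundedness and $W^{2,r}$ estimates of Gilbarg & Trudinger (2001, Theorems 6.2, 8.8, 8.17 and 9.11).

Let $v$ be the mean zero solution of $\mathcal Lv=\gamma f$. Then $\|v\|_{H^2(B_{R+1})}\lesssim\|f\|_{L^2(\gamma)}$ and $\int f^2\gamma=\int v\nu$. Hence $\|f\|_{L^2(\gamma)}\lesssim\|\nu\|_{H^{-2}}$.

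It follows that $M=\sup_{|z|=R+1}|f|\lesssim\|\nu\|_{H^{-2}}$. Testing the equation with $(\pm f-M)_+1_{\{|z|>R+1\}}$ shows that $|f|\le M$ outside $B_{R+1}$. There $f$ solves
$$\operatorname{tr}(AD^2f)+(\operatorname{div}A-Az)\cdot\nabla f=0 .$$
Rescaled Schauder estimates on balls of radius $1/|z|$ now give
$$|D^if(z)|\lesssim|z|^i\|\nu\|_{H^{-2}},\qquad|z|\ge R+2,\quad i=0,1,2.\tag{A.4}$$
The variable $\hat T^{-1}Y$ has a bounded density. Using the $L^2$ bound inside $B_{R+2}$ and (A.4) outside proves (A.2).

Put $\Delta(z)=\hat T^{-1}(Tz)-z$. Then $|\Delta|\le L|T-\hat T|$ and $\Delta=A(T-\hat T)+O(|T-\hat T|^2)$. By the weak form of $\mathcal Lf=\nu$, the left side of (A.3) is at most a constant times
$$\int|T-\hat T|^2\Big\{|\nabla f(z)|+\int_0^1|D^2f(z+t\Delta)|\,dt\Big\}\gamma(z)\,dz .$$

Let $y=T(z)$. By strong monotonicity of $T^{-1}$ and $\hat T^{-1}$, both endpoints $x$ of the segment $[z,z+\Delta]$ satisfy $x\cdot y\ge|y|^2/L-L^2|y|$. So does every point of the segment. Hence there is a fixed $R'$ such that the segment avoids $B_{R+2}$ whenever $|z|>R'$. Its points have norm $O(1+|z|)$, so (A.4) and Lemma A.1 bound this part of the integral by $Ce_n^2\|\nu\|_{H^{-2}}$.

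On $B_{R'}$ we have $\|\Delta\|_{C^1}=o(1)$, and we can change variables to $z+t\Delta$. This part of the integral is therefore $\lesssim e_n^2\|f\|_{W^{2,1}(B_{R'+1})}$. The $W^{2,r}$ estimate completes the proof. ∎

**Lemma A.3.** *Fix $\delta$, and let $k\to\infty$ with $K_n^*/\log n\le k\le K_n^*\log n$. The function $\nu$ of Section 2.4 has integral zero, is supported in a fixed ball $B_R$, and satisfies:*

*(i) $\|\nu\|_1\lesssim n^{1/10}\log n$ and $\|\nu\|_\infty\le n^d$;*

*(ii) $|\int\psi(\nu-\nu^0)|\lesssim\delta\|\nabla\psi\|_{C^1(B_R)}$ for every $\psi\in C^2$;*

*(iii) $\|\nu-\nu^0\|_{H^{-2}}^2\lesssim\delta^2+K_n^*/k$;*

*(iv) for each $\theta$, the error $\xi$ in computing $\int\varphi_\theta\nu$ satisfies $nE\xi^2\le\sigma^2$. Here $\sigma=o(1)$ if $d=2$. If $d\ge3$, then $\sigma^2=C_\delta(K_n^*/k)^a$, where $a$ is defined by $(K_n^*)^a=n$.*

*Proof.* Let $M_\lambda h$ be the moving average of $h$ over cubes of side $\lambda$. Its Fourier multiplier is bounded away from zero at frequencies up to $c/\lambda$. Therefore
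$$\|h\|^2_{H^{-u}}\lesssim\sum_{\lambda=1,1/2,1/4,\dots}\lambda^{2u}\|M_\lambda h\|_2^2,\qquad u=1,2.\tag{A.5}$$

*The plane.* Let $\delta'\asymp k^{-1/2}$ be the mesh, so that $\eta\ll\delta'\le\delta$. The fields $W$ and $W'$ have the same integral over each square, and their $L^1$ norms there are $O(\delta'^2)$. This gives (ii), and (i) follows by differentiating $\beta_\eta$.

For $\lambda\ge\delta'$, only squares that meet the boundary of the averaging window contribute, so $|M_\lambda(W'-W)|\lesssim\delta'/\lambda$. For $\lambda<\delta'$, this function has $L^1$ norm $O(1)$ and supremum $O\{\delta'^2/\max(\lambda,\eta)^2\}$. By (A.5),
$$\|\nu-\nu^0\|_{H^{-2}}^2\lesssim\|W'-W\|_{H^{-1}}^2\lesssim\delta'^2\log(1/\eta)\lesssim(\log n)/k .$$
The Cauchy–Schwarz inequality and averaging over the translation give
$$E\xi^2\lesssim\|T_\theta-\beta_\eta*T_\theta\|^2_{L^2(B_R)}\lesssim\eta^{2s}=o(1/n),$$
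since $s\ge5$.

*Dimension $d\ge3$.* The functions $\nu$ and $\nu^0$ have the same integral over each grid cube, and their $L^1$ norms there are $O(\delta^d)$. Also $\|\nu\|_\infty\lesssim2^{dJ}\le k^d$. This gives (i) and (ii).

For $\lambda\ge\delta$, we have $|M_\lambda(\nu-\nu^0)|\lesssim\delta/\lambda$ as before. For $\lambda=\delta2^{-i}$, put $i'=\min(i,J)$. The function $M_\lambda(\nu-\nu^0)$ then has $L^1$ norm $O(1)$ and supremum $O(2^{di'}/N_{i'})$. By (A.5) and (3),
$$\|\nu-\nu^0\|_{H^{-2}}^2\lesssim\delta^2+\delta^4\sum_{i\le J}2^{(d-4)i}/N_i\lesssim\delta^2 .$$

Given the translation, the sampling errors are independent and centred. On a piece of length $\lambda$, or a leaf of side $\lambda$, the Bramble–Hilbert lemma bounds the variance by $C\lambda^{2s+2}$ times the average of $|D^sT_\theta|^2$ over that piece or leaf. The expectation of this average over the translation is $O(\delta^{-d})$. Terms of level $i$ have weights $O(1/N_i)$. Hence
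$$E\xi^2\le C_\delta\Big\{\sum_{i\le J}N_i^{2s}\,2^{-(2s+2)i}\,k_i^{-2s-1}+2^{-(2s+2)J}/N_J\Big\}.$$

If $d\le5$, then $N_i^{2s}2^{-(2s+2)i}\le2^{-i}$, and the expression in braces is $O(N_J^{-2s-1})$.

If $d\ge6$, then $N_i\le N_J2^{-3(J-i)/2}$. The $i$th summand is thus at most $2^{-(s-5/2)(J-i)}$ times the last term, which equals $N_J^{-(2s+d-2)/(d-4)}$.

In both cases $N_J\gtrsim\delta^dk$, which proves (iv). ∎

**Proof of the upper bounds in Theorem 1, and of Theorem 2.** Define
$$\Gamma=\Big(\int g_j\ell_{\theta_0,i}\gamma\Big)_{j\le m,\,i\le p},\qquad G=n^{-1/2}\sum_{i\le n}(g_j(Z_i))_{j\le m},\qquad\tilde G=\sqrt n\{\hat\Lambda-\tilde\Lambda(\theta_0)\}.$$
The vector $G$ has identity covariance. By compactness of the scores, $\Gamma^T(g_j)_{j\le m}\to\ell_{\theta_0}$ in $L^2(\gamma)$, uniformly, as $m\to\infty$. Thus for large $m$ we have $\Gamma^T\Gamma\le I(\theta_0)\le(1+\epsilon_m)\Gamma^T\Gamma$, where $\epsilon_m\to0$. Fix such an $m$, and then a small $\delta$.

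We work on $\mathcal E$, since its complement contributes $O(1/n)$ to the risk. We have $2b-1/10>1/2$. For $r$ close to 1, Lemma A.3(i) and (iii) therefore make the bias (A.3) of $\hat\Lambda_j$ equal to $o(n^{-1/2})$.

Apply (A.2) to $f_j-g_j$, and note that $E\{g_j(\hat T^{-1}Y)-g_j(Z)\}^2\lesssim e_n^2$. Next, Lemma A.3(ii) and Condition 2 bound the second derivatives of $\Lambda$. Hence
$$|\tilde\Lambda(\theta_0)-\Lambda(\theta_0)|\lesssim e_n^2+\bar\xi,$$
where $\bar\xi$ is the sum of the $m(p+1)$ absolute quadrature errors. Together these facts give
$$\{E|\tilde G-G|^21_{\mathcal E}\}^{1/2}\lesssim\varrho:=\delta+(K_n^*/k)^{1/2}+\sigma+o(1).\tag{A.6}$$

Let $\tilde\Gamma$ be the slope of $\tilde\Lambda$. By (A.1) and Lemma A.1, $\int\partial_{\theta_i}\varphi_{\theta_0}\,\nu_j^0=\Gamma_{ji}+o(1)$. Outside the event $\mathcal B=\{\bar\xi>\delta e_n\}$, Lemma A.3(ii) then gives
$$|\tilde\Gamma-\Gamma|\lesssim\delta.\tag{A.7}$$
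Moreover $P(\mathcal B)\lesssim\sigma^2/(n\delta^2e_n^2)$. Since $|\hat\theta_n-\theta_0|\lesssim e_n$ on $\mathcal E$, the event $\mathcal B$ contributes $O(\sigma^2/\delta^2)$ to the risk.

Put $\hat t=\sqrt n(\hat\theta_n-\theta_0)$. The vector $\tilde\Gamma\hat t$ is the projection of $\tilde G$ onto a convex subset of the range of $\tilde\Gamma$ that contains zero. Its norm is at most that of the projection of $\tilde G$ onto the whole range. By (A.7), the projector onto this range is within $O(\delta)$ of the nonrandom rank $p$ projector onto the range of $\Gamma$. Consequently
$$E\{\hat t^TI(\theta_0)\hat t\}\le(1+\epsilon_m+C\delta)(\sqrt p+C\varrho)^2+C\sigma^2/\delta^2+o(1).$$

With $m,\delta$ fixed and $k\asymp\min(K_n,K_n^*)$, this proves the upper bounds in (b) and (c).

For (a), take $k=\lceil BK_n^*\rceil$. Choosing $m$ large, then $\delta$ small, then $B$ large brings the bound arbitrarily close to $p$. Each such choice fits the budget for large $n$, so a diagonal sequence gives $\limsup\mathcal R_n(K_n)\le1$.

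The expansion in Theorem 2 holds with $\tilde U_n=\tilde\Gamma^T\tilde G$ and $\tilde I_n=\tilde\Gamma^T\tilde\Gamma$. Along the diagonal sequence, their convergence follows from (A.6), (A.7) and the convergence of the projected scores. Boxes agree locally with their tangent cones, and $\sqrt n\,e_n\to\infty$. The two limit laws now follow from the central limit and continuous mapping theorems. ∎

The lower bounds use a small perturbation whose gradient imitates a change of parameter near every knot. Its construction below was suggested by Chentsov's (1957) representation of Lévy's Brownian motion through hyperplanes.

**Lemma A.4.** *Fix $w\in C_c^4(\mathbb R^d)$ and $C_1\ge1$. Let $\mathcal D$ be a set of at most $K$ points, and let $\eta$ be small. There is a function $v$, supported within distance one of the support of $w$, such that $v-w$ is constant on $B(x,C_1\eta)$ for each $x\in\mathcal D$, with the following bounds. The constant $c$ is sufficiently small.*

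* *If $d=2$ and $K\sqrt\eta\le c$, then $\|v\|_1\lesssim K\sqrt\eta$ and $\|v\|_{H^2}^2\lesssim K/\log(1/\eta)+K^2\eta$.*
* *If $3\le d\le5$ and $K\eta\le c$, then $\|v\|_1+\|v\|_{H^2}^2\lesssim K\eta$ and $\|v\|_{H^3}^2\lesssim K\eta^{d-4}$.*
* *If $d\ge6$, then $\|v\|_1\lesssim K\eta^d$ and $\|v\|_{H^i}^2\lesssim K\eta^{d-2i}$ for $i=2,3$.*

*Proof.* For $d\ge6$, mollify the indicator of $\bigcup_{x\in\mathcal D}B(x,2C_1\eta)$ at scale $\eta$ and multiply by $w$.

For $d\le5$ and a unit vector $\omega$, put
$$\chi_\omega(t)=\max_{x\in\mathcal D}\vartheta(|t-x\cdot\omega|),$$
where $\vartheta=1$ on $[0,C_1\eta]$. If $d\ge3$, let $\vartheta$ decrease linearly to zero at $2C_1\eta$. Then $\|\chi_\omega\|_1\lesssim K\eta$ and $\|\chi_\omega\|^2_{H^u}\lesssim K\eta^{1-2u}$ for $0\le u\le1$.

If $d=2$, let $\vartheta$ decrease linearly in the logarithm of its argument, reaching zero at $\sqrt\eta$. Then $\|\chi_\omega\|_1\lesssim K\sqrt\eta$. The radial function $\vartheta(|\cdot|)$ on the plane has squared $H^1$ norm $O\{1/\log(1/\eta)\}$. Squared $H^1$ norms are subadditive under maxima, so the trace theorem gives $\|\chi_\omega\|^2_{H^{1/2}}\lesssim K/\log(1/\eta)$.

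Let $\pi$ be the uniform probability measure on the sphere, and define
$$X(y)=y-d\int\omega\Big\{\int_0^{y\cdot\omega}\chi_\omega(t)\,dt\Big\}\pi(d\omega).$$
Then
$$DX(y)=I_d-d\int\omega\omega^T\chi_\omega(y\cdot\omega)\,\pi(d\omega).$$
This matrix is bounded. It vanishes on every ball $B(x,C_1\eta)$, because there $\chi_\omega(y\cdot\omega)=1$ for all $\omega$. Also $|X(y)-y|\le d\sup_\omega\|\chi_\omega\|_1\le1$.

For every real $\alpha$, the Radon transform is bounded from functions in $H^\alpha(\mathbb R^d)$ supported in a fixed ball to $L^2\{\pi;H^{\alpha+(d-1)/2}(\mathbb R)\}$ (Natterer, 1986, Theorem II.5.1). By duality, for every fixed $R$ and real $u$,
$$\|DX-I_d\|_{H^{u+(d-1)/2}(B_R)}\lesssim\sup_\omega\|\chi_\omega\|_{H^u}.\tag{A.8}$$

Set $v=w-w\circ X$. It has the required support, and $v-w$ is constant on each ball. The bound on $|X(y)-y|$ gives the $L^1$ estimates. Since $DX$ is bounded and $w\in C^4$, the chain rule gives $\|v\|_{H^i}\lesssim\|X-\mathrm{id}\|_{H^i(B_R)}$ for $i=2,3$. For the $H^2$ estimates, apply (A.8) with $u=1/2$ if $d=2$ and with $u=0$ otherwise. For the $H^3$ estimate, take $u=(5-d)/2$. ∎

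**Proof of the lower bounds in Theorem 1.** Choose a dyadic number $\eta$ of order
$$n^{-1/(2s)}\quad(d=2),\qquad\kappa\,n^{-1/(2s+1)}\quad(3\le d\le5),\qquad n^{-1/(2s+d-2)}\quad(d\ge6).$$
The constant $\kappa\in(0,1]$ is fixed in Step 4.

*Step 1: a random family.* Take an orthonormal, compactly supported tensor wavelet basis of class $C^{s+2}$ (Meyer, 1992). Let $\mathcal V_\eta$ be its approximation space of mesh $\eta$. The orthogonal projection $P_\eta$ onto $\mathcal V_\eta$ is local, reproduces constants, and is uniformly bounded on $L^1$ and $H^2$. For $0\le u\le s+1$, the squared $H^u$ norm is equivalent to the sum of the squared coefficients weighted by $\lambda^{-2u}$, where $\lambda$ is the scale.

Let $w_1,\dots,w_p$ be small fixed multiples of integer translates of the scaling function, with disjoint supports. Let $\psi_e$, of scale $\lambda_e\in(\eta,1]$, run over the elements of the wavelet basis of $\mathcal V_\eta$ whose supports come within distance one of these supports. Write $\theta^*$ for the centre of $\Theta$, and put
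$$u=n^{-1/4}\sum_j\tau_jw_j+\sum_ea_ex_e\psi_e,\qquad a_e=\eta^{s-2+d/2}\lambda_e^3,$$
$$S_\theta=\mathrm{id}+\nabla\Big\{\sum_j(\theta_j-\theta_j^*)w_j+u\Big\},\qquad T_\theta=S_\theta^{-1},\qquad\theta_0=\theta^*+n^{-1/4}\zeta .$$

Let $M=\log n$. The coordinates of $(\zeta,\tau,x)$ are independent, with density on $(-M,M)$ proportional to $e^{-V}$, where
$$V(t)=t^2/2+(M^2-t^2)^{-1}.$$
We have $V''\le2$ on $[-M/2,M/2]$. The expectation of $V''$ over the remaining range is smaller than any power of $1/n$. There are fewer than $n$ coordinates, so the maximum of $V''$ over them has expectation at most 3.

For all values of the coordinates,
$$\|u\|_{C^4}\lesssim M(n^{-1/4}+\eta^{s-3})=o(\eta).\tag{A.9}$$
If the $w_j$ are small enough, then $I_d/2\le DS_\theta\le2I_d$ on $\Theta$. Hence $S_\theta$ and $T_\theta$ are gradients of conjugate convex functions. Condition 2 follows from the inverse function theorem. Condition 3 follows from $S_\theta-S_{\theta'}=\sum_j(\theta_j-\theta_j')\nabla w_j$.

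For Condition 1, note that
$$\Big\|\sum_ea_ex_e\psi_e\Big\|^2_{H^{s+1}}\lesssim\sum_\lambda(\eta/\lambda)^{2s+d-4}\,\lambda^d\sum_{\lambda_e=\lambda}x_e^2 .$$
Scales $\lambda\ge\sqrt\eta$ contribute $o(1)$. By Hoeffding's inequality, the other scales contribute $O(1)$ with probability $1-o(1/n)$. The chain rule and the Gagliardo–Nirenberg inequalities transfer this bound from $S_\theta$ to its inverse. Thus $T\in\mathcal M$ with probability $1-o(1/n)$, provided $L\ge L_0(\Theta,d,s)$.

The density of an observation is $\gamma(S_{\theta_0})\det DS_{\theta_0}$, and it tends uniformly to $\gamma$. When $S_{\theta_0}$ moves in the direction $\nabla h$, the second derivative of the negative log-density is
$$|\nabla h|^2+\operatorname{tr}\big[\{(DS_{\theta_0})^{-1}D^2h\}^2\big]=\{1+o(1)\}(|\nabla h|^2+|D^2h|^2),$$
where $|D^2h|$ is the Frobenius norm. Define
$$\mathcal Q(h)=\int(|\nabla h|^2+|D^2h|^2)\gamma .$$
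Then $I(\theta_0)\to\operatorname{diag}\{\mathcal Q(w_j)\}$ uniformly. Since $\Theta$ is bounded, it suffices to bound the Bayes risk $n\mathcal Q(w_j)E(\hat\theta_j-\theta_{0j})^2$ from below for each $j$.

*Step 2: a direction that the calls cannot detect.* For each call, take the point of $\eta\mathbb Z^d$ nearest to the answer that would be returned if $u=0$. Let $\mathbf D$ be the set of these points at the end of the run. By (A.9), each actual answer lies within $d\eta$ of its lattice point. It is therefore unaffected by changes of $\nabla u$ outside that ball.

For each possible value $\mathcal D$ of $\mathbf D$, take $v$ from Lemma A.4 with $w=w_j$, and write $\bar v=P_\eta v=\sum_ec_e\psi_e$. We have $P_\eta w_j=w_j$. If $C_1$ is large enough, it follows that $\bar v-w_j$ is constant on each ball of radius $d\eta$ centred in $\mathcal D$.

Fix $t\in[0,1]$. Let $\partial_{\mathcal D}$ denote differentiation in the direction with components
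$$\dot\zeta_j=n^{1/4},\qquad\dot\tau_j=-tn^{1/4},\qquad\dot x_e=tc_e/a_e,$$
and all other components zero. Along this direction:

* $\theta_{0j}$ increases at unit speed;
* $u$ changes at rate $t(\bar v-w_j)$;
* $S_{\theta_0}$ changes at rate $\nabla h_{\mathcal D}$, where $h_{\mathcal D}=(1-t)w_j+t\bar v$.

Hold the data and the auxiliary randomness fixed. If a run ends with $\mathbf D=\mathcal D$, then moving in this direction changes none of its answers. So $1_{\{\mathbf D=\mathcal D\}}$ and $\hat\theta_j1_{\{\mathbf D=\mathcal D\}}$ are constant along these lines.

*Step 3: an information inequality.* We adapt the van Trees argument (Gill & Levit, 1995). Let $e^{-F}$ be the joint density of the coordinates and the data. Integrating by parts along the lines of Step 2 gives
$$E\{(\theta_{0j}-\hat\theta_j)\partial_{\mathcal D}F;\ \mathbf D=\mathcal D\}=P(\mathbf D=\mathcal D),$$
$$E\{(\partial_{\mathcal D}F)^2;\ \mathbf D=\mathcal D\}=E\{\partial_{\mathcal D}^2F;\ \mathbf D=\mathcal D\}.$$
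The boundary terms vanish because $e^{-V}$ and $V'e^{-V}$ vanish at $\pm M$. Sum over the countably many $\mathcal D$ and apply the Cauchy–Schwarz inequality. This yields
$$E(\hat\theta_j-\theta_{0j})^2\ge1/E(\partial_{\mathbf D}^2F).$$

The prior contributes at most
$$6\sqrt n+3t^2\sup_{\mathcal D}\sum_ec_e^2/a_e^2$$
to the denominator.

Since $\mathbf D$ depends on the data, we bound the contribution of the data uniformly in $h$. On each cell of mesh $\eta$, the first and second derivatives of elements of $\mathcal V_\eta$ lie in a rescaled copy of a fixed finite-dimensional space. This space has an orthonormal basis bounded by $C\eta^{-d/2}$. Apply Hoeffding's inequality to the entries of its empirical Gram matrix, noting that $n\eta^{2d}\ge\sqrt n$. Outside an event of probability smaller than any power of $1/n$,
$$\sum_i(|\nabla h|^2+|D^2h|^2)(Y_i)\le\{1+o(1)\}\,n\mathcal Q(h)$$
for all $h\in\mathcal V_\eta$ supported in a fixed cube. On the exceptional event, the sum is still $O\{n\eta^{-d}\mathcal Q(h)\}$.

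Finally, integration by parts bounds the $\mathcal Q$ inner product of $w_j$ and $\bar v$ by $C\|v\|_1$. Combining these estimates gives
$$\frac1{nE(\hat\theta_j-\theta_{0j})^2}\le\{1+o(1)\}\big\{(1-t)^2\mathcal Q(w_j)+Ct\,\varepsilon_1+Ct^2\varepsilon_2\big\}+\frac6{\sqrt n},\tag{A.10}$$
where
$$\varepsilon_1=\sup_{\mathcal D}\|v\|_1,\qquad\varepsilon_2=\sup_{\mathcal D}\Big\{\|v\|_{H^2}^2+n^{-1}\sum_ec_e^2/a_e^2\Big\}.$$
For $t=0$ no function $v$ is needed. Hence $\liminf\mathcal R_n(K_n)\ge1$ for all budgets.

*Step 4: conclusion.* Work along a subsequence on which $K_n/K_n^*$ is bounded. The wavelet norm equivalence gives
$$\sum_ec_e^2/a_e^2\lesssim\eta^{4-2s-d}\min\big(\|v\|_{H^3}^2,\ \eta^{-2}\|v\|_{H^2}^2\big).$$
Lemma A.4 and the choice of $\eta$ then give the following bounds.

| Dimension | $\varepsilon_1$ | $\varepsilon_2$ |
|---|---|---|
| $d=2$ | $o(1)$ | $O(K_n/K_n^*)$ |
| $3\le d\le5$ | $O(\kappa K_n/K_n^*)$ | $O(\kappa^{-2s}K_n/K_n^*)$ |
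| $d\ge6$ | $o(1)$ | $O(K_n/K_n^*)$ |

Fix $\kappa$ so small that Lemma A.4 applies and $C\varepsilon_1\le\min_j\mathcal Q(w_j)$ for large $n$. The main expression in (A.10) is then at most $(1-t)\mathcal Q(w_j)+O(t^2)$. A small fixed $t>0$ shows that $\liminf\mathcal R_n(K_n)>1$ along the subsequence. This proves necessity in (a).

If $K_n/K_n^*\to0$ along the subsequence, take $t=1$. The right side of (A.10) tends to zero, so $\mathcal R_n(K_n)\to\infty$. This proves necessity in (b).

For $d=2$ and $1\le K_n\le\log n$, we have $\varepsilon_1\lesssim K_n\sqrt\eta$, so $t=1$ gives $\mathcal R_n(K_n)\gtrsim(\log n)/K_n$. Together with $\liminf\mathcal R_n(K_n)\ge1$, this proves the lower bound in (c). ∎
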